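# LIPSCHITZ SOLUTIONS OF STRONGLY REGULAR PROGRAMS WITH SMOOTH DATA: THE EXACT DIMENSION FOR UNIVERSALITY

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Fix open sets $U\subset\mathbb R^k$ and $V\subset\mathbb R^\ell$, mappings $f:U\times V\to\mathbb R$ and $g:U\times V\to\mathbb R^m$, and a nonempty closed convex set $C\subset\mathbb R^m$. Each parameter $\alpha\in V$ defines a program

$$\text{minimize } f(x,\alpha)\quad\text{subject to}\quad g(x,\alpha)\in C,\ x\in U. \tag{1.1}$$

We call $m$ the *number of constraints*. Write $D$ for differentiation in $x$, $\pi$ for the projection on $C$, and $N(C,p)$ for the normal cone, which is empty if $p\notin C$. The first order conditions of (1.1) are

$$F(x,\lambda,\alpha):=Df(x,\alpha)+Dg(x,\alpha)^T\lambda=0,\qquad \lambda\in N(C,g(x,\alpha)). \tag{1.2}$$

Cornet and Laroque [1982] showed that, under a rank condition and a second order condition, the solution of (1.2) is a Lipschitz function of $\alpha$, whatever the set $C$. We ask whether "Lipschitz" can be replaced by anything stronger. If the data are only Lipschitz in $\alpha$, the objective $\|x-\varphi(\alpha)\|^2$ shows at once that it cannot. We therefore take smooth data, so that any irregularity comes from $C$.

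The answer depends on $m$. Put

$$\mu(\ell,d)=\begin{cases}\ell+d+1&\text{if }\ell\ge2,\\ d+1&\text{if }\ell=1.\end{cases}$$

With $\mu(\ell,d)$ constraints, $d$ coordinates of the solution can be any prescribed Lipschitz mapping on a ball, even for quadratic $f$ and linear $g$. Our main result is the matching lower bound. With fewer constraints, an explicit mapping with convex components cannot be obtained on any open set from any strongly regular program with smooth data, however many variables it has. Neither can a generic 1-Lipschitz mapping. If $C$ must be a cone, the local threshold is $\mu(\ell,d)+1$.

Section 2 states these results and Section 3 proves them. The method is to magnify the solution around a point where the multiplier is not zero. We determine all the limits that can arise. Modulo linear terms they have $m-1$ components, and if they depend on $\rho$ variables, then $\rho$ of the components form a gradient. The last unit in the lower bound comes from a logarithmic divergence: in two or more variables, the Euclidean norm is not a partial derivative of a function with Lipschitz gradient.

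Earlier work relates to ours as follows. For finitely many smooth equalities and inequalities, strongly regular solutions are piecewise differentiable (Kojima [1980], Ralph and Dempe [1995]). For general $C$, Kruskal [1969] in $\mathbb R^3$ and Shapiro [1994] in $\mathbb R^2$ gave projections that fail to have directional derivatives; see also Zajíček [1983] and Akmal, Nam and Veerman [2015]. Baes, Diehl and Necoara [2008] obtain every continuous mapping from a parametric convex program, without requiring smooth data or strong regularity. Hempel, Goulart and Lygeros [2015] treat piecewise affine mappings.

The closest result to our upper bound is that of Azagra, Le Gruyer and Mudarra [2021], recently used by Murari, Furuya and Schönlieb [2026]. It writes a Lipschitz mapping from $\mathbb R^\ell$ to $\mathbb R^d$ as a block of the gradient of a convex $C^{1,1}$ function on $\mathbb R^{\ell+d}$. Lemma 3.1 below is a version of that idea for projections. I know of no earlier form of the lower bound or of the description of the limits.

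## 2. Statement of the Theorems

Throughout, $\ell,d\ge1$. Along with (1.2) we consider the perturbed system

$$F(x,\lambda,\alpha)=v,\qquad \lambda\in N(C,g(x,\alpha)+w). \tag{2.1}$$

Let $(\bar x,\bar\lambda)$ solve (1.2) at $\bar\alpha$.

**Assumption (H.1):** The mappings $g$, $Df$ and $Dg$ are continuously differentiable in $(x,\alpha)$.

**Assumption (H.2):** There are open neighborhoods $\Omega$ of $(\bar\alpha,0,0)$ and $Z$ of $(\bar x,\bar\lambda)$ such that, for $(\alpha,v,w)\in\Omega$, system (2.1) has exactly one solution in $Z$, and this solution is Lipschitz in $(\alpha,v,w)$.

Assumption (H.2) is the strong regularity of Robinson [1980], stated through its conclusion. A program satisfying (H.1) and (H.2) will be called *regular*. The point $\bar x$ need not be a minimum.

The conditions of Cornet and Laroque are:

- **(A.2)** $Dg(\bar x,\bar\alpha)$ has rank $m$;
- **(A.3)** $DF(\bar x,\bar\lambda,\bar\alpha)$ is positive definite on $\{\xi:\langle Df(\bar x,\bar\alpha),\xi\rangle=0\}$.

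Their Theorem 2.1, applied to $f-\langle v,x\rangle$ and $g+w$, says that (H.1), (A.2) and (A.3) imply (H.2).

For a regular program, let $z(\alpha)=(x(\alpha),\lambda(\alpha))$ be the solution for $v=0$, $w=0$. An *output* of the program on an open set $O$ is a mapping

$$\varphi(\alpha)=\Theta(z(\alpha),\alpha),\qquad \alpha\in O,$$

where $\Theta$ is continuously differentiable and $O\times\{(0,0)\}\subset\Omega$. Any list of coordinates of $x(\alpha)$ is an output.

A program is *elementary* if $k=m$ and

$$g(x,\alpha)=Ax+G\alpha,\qquad f(x,\alpha)=\tfrac12\|g(x,\alpha)-T\alpha\|^2,$$

where $A,G,T$ are matrices and $A$ is invertible. It satisfies (A.2) and (A.3). With $y=T\alpha+w+(A^T)^{-1}v$, system (2.1) reads $g(x,\alpha)+w=\pi(y)$, $\lambda=y-\pi(y)$. Thus (H.2) holds globally, and $x(\alpha)$ is the unique minimum of (1.1).

Let $\mathbb B$ be a closed ball of positive radius in $\mathbb R^\ell$. Let $\mathcal L_d$ be the complete metric space of 1-Lipschitz mappings $\mathbb B\to\mathbb R^d$, with the uniform distance.

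**Theorem 2.1:**

(i) *For every Lipschitz mapping $\varphi:\mathbb R^\ell\to\mathbb R^d$, there is an elementary program with $\mu(\ell,d)$ constraints and compact $C$ such that $d$ coordinates of its solution coincide with $\varphi$ on $\mathbb B$.*

(ii) *Let $\beta^{ij}$, $1\le i\le d$, $j\ge1$, be distinct points of $\mathbb B$ such that each sequence $(\beta^{ij})_j$ is dense in $\mathbb B$. Define*

$$\varphi_i(\alpha)=\sum_{j\ge1}2^{-j}\|\alpha-\beta^{ij}\|,\qquad i=1,\dots,d.$$

*If $\varphi$ is an output of a regular program on a nonempty open subset of $\mathbb B$, then that program has at least $\mu(\ell,d)$ constraints.*

(iii) *The conclusion of* (ii) *also holds for all $\varphi$ in a residual subset of $\mathcal L_d$.*

The next theorem describes the extra structure that solutions have. We call $\psi:\mathbb R^\ell\to\mathbb R^d$ a *tangent* of $\varphi$ at $\alpha_0$ if, for some sequence $t_j\downarrow0$,

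$$\frac{\varphi(\alpha_0+t_ju)-\varphi(\alpha_0)}{t_j}\longrightarrow\psi(u)$$

uniformly on bounded sets. If $\varphi$ is Lipschitz near $\alpha_0$, every sequence $t_j\downarrow 0$ has a subsequence that gives a tangent, by Ascoli's theorem. These tangents are globally Lipschitz and vanish at $0$.

**Theorem 2.2:** *Let $m\ge1$. The following properties of a mapping $\psi:\mathbb R^\ell\to\mathbb R^d$ are equivalent.*

(i) *It is a tangent of an output of a regular program with $m$ constraints, at a point where the multiplier is not zero.*

(ii) *There are integers $\rho,n\ge0$ with $\rho+n=m-1$ and linear mappings $Q,\Lambda_0,\Lambda_1,\Lambda_2$ such that*

$$\psi(u)=\Lambda_0u+\Lambda_1\nabla W(Qu)+\Lambda_2h(Qu), \tag{2.2}$$

*where $W:\mathbb R^\rho\to\mathbb R$ is differentiable, and $\nabla W$ and $h:\mathbb R^\rho\to\mathbb R^n$ are Lipschitz and vanish at $0$.*

*The program in* (i) *can always be chosen elementary.*

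Requiring $C$ to be a cone costs exactly one more constraint.

**Theorem 2.3:** *Near any given point, every Lipschitz mapping $\mathbb R^\ell\to\mathbb R^d$ consists of $d$ coordinates of the solution of a program with polynomial data, satisfying* (A.2) *and* (A.3)*, in which $C$ is a closed convex cone in $\mathbb R^{\mu(\ell,d)+1}$. The mapping of Theorem 2.1* (ii) *is not, on any nonempty open subset of $\mathbb B$, an output of a regular program in which $C$ is a cone and $m\le\mu(\ell,d)$.*

We conclude with the whole solution vector under the original assumptions.

**Corollary 2.4:** *Consider the mappings in $\mathcal L_k$ that agree, on some nonempty open set, with the solution $x(\cdot)$ of a program in $k$ variables satisfying* (H.1), (A.2) *and* (A.3)*. They form a meagre subset of $\mathcal L_k$.*

## 3. Proofs

One construction gives all the existence statements. The lower bounds come from three lemmas on tangents and a count of dimensions.

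**Lemma 3.1:** *Let $W:\mathbb R^\rho\to\mathbb R$ have a Lipschitz gradient, let $h:\mathbb R^\rho\to\mathbb R^n$ be Lipschitz, and let $\mathbb B'\subset\mathbb R^\rho$ be a closed ball. There is an elementary program with $\rho+n+1$ constraints and compact $C$ such that, for $\alpha\in\mathbb B'$, the first $\rho+n$ coordinates of $x(\alpha)$ are $(\nabla W(\alpha),h(\alpha))$, and $\lambda(\alpha)\ne0$.*

**Proof:** Put $\omega=\varepsilon W$, $b=\varepsilon\nabla W$ and $c=\varepsilon h$, with $\varepsilon>0$ so small that $b$ and $c$ are $\frac18$-Lipschitz. Define

$$r(\alpha)=\Big(R^2+\|\alpha\|^2-\|b\|^2-\|c\|^2+2\langle\alpha,b\rangle-4\omega\Big)^{1/2},$$

where $b,c,\omega$ are evaluated at $\alpha$. The terms after $R^2$ are bounded and Lipschitz on $\mathbb B'$. Hence, for large $R$, the function $r$ is positive and $\frac18$-Lipschitz there. Set

$$p(\alpha)=(\alpha+b,\ c,\ -r),\qquad \lambda(\alpha)=(\alpha-b,\ -c,\ r),\qquad T\alpha=(2\alpha,0,0).$$

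Then $p(\alpha)+\lambda(\alpha)=T\alpha$. Let $C$ be the convex hull of the compact set $p(\mathbb B')$.

For $\alpha,\beta\in\mathbb B'$, let $\Delta$ denote the value at $\beta$ minus the value at $\alpha$. We have

$$\langle\lambda(\alpha),\Delta p\rangle=\big[\langle\alpha,\Delta\alpha\rangle-\langle b,\Delta b\rangle-\langle c,\Delta c\rangle-r\Delta r\big]+\langle\alpha,\Delta b\rangle-\langle b,\Delta\alpha\rangle.$$

Apply $\langle y,\Delta y\rangle=\frac12\Delta(\|y\|^2)-\frac12\|\Delta y\|^2$ to each term in the bracket. By the definition of $r$,

$$\tfrac12\Delta\big(\|\alpha\|^2-\|b\|^2-\|c\|^2-r^2\big)=2\Delta\omega-\langle\alpha,\Delta b\rangle-\langle b,\Delta\alpha\rangle-\langle\Delta\alpha,\Delta b\rangle.$$

Therefore

$$\begin{aligned}\langle\lambda(\alpha),\Delta p\rangle&=2\big(\Delta\omega-\langle b,\Delta\alpha\rangle\big)-\langle\Delta\alpha,\Delta b\rangle-\tfrac12\|\Delta\alpha\|^2+\tfrac12\big(\|\Delta b\|^2+\|\Delta c\|^2+|\Delta r|^2\big)\\&\le\big(\tfrac18+\tfrac18-\tfrac12+\tfrac3{128}\big)\|\Delta\alpha\|^2\le0.\end{aligned}$$

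Thus $\lambda(\alpha)\in N(C,p(\alpha))$, that is, $p(\alpha)=\pi(T\alpha)$. For $x=(x',x'',x''')\in\mathbb R^\rho\times\mathbb R^n\times\mathbb R$, take

$$g(x,\alpha)=(\alpha+\varepsilon x',\ \varepsilon x'',\ x''').$$

On $\mathbb B'$, the corresponding elementary program has solution $(\nabla W,h,-r)$. Its multiplier is $\lambda(\alpha)$, whose last coordinate is positive. ∎

Now consider any regular program, and write $p(\alpha)=g(x(\alpha),\alpha)$. Fix $\alpha_0$ in the domain of $z$, and let $x_0,\lambda_0,p_0$ be the corresponding values. At this point put

$$H=DF,\qquad A=Dg,\qquad B=\partial F/\partial\alpha,\qquad G=\partial g/\partial\alpha.$$

The matrix $H$ is symmetric. Define linear mappings on $\mathbb R^k\times\mathbb R^m$ by

$$S(\xi,\eta)=\big(H\xi+A^T\eta,\ \langle\lambda_0,A\xi\rangle\big)\in\mathbb R^k\times\mathbb R,\qquad P(\xi,\eta)=B^T\xi+G^T\eta\in\mathbb R^\ell.$$

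Their transposes are

$$S^T(a,s)=(Ha+sA^T\lambda_0,\ Aa),\qquad P^Te=(Be,\ Ge).$$

All of these depend continuously on $\alpha_0$. Part (ii) of the next lemma is an infinitesimal form of the envelope theorem.

**Lemma 3.2:** *Let $\zeta=(\xi,\eta)$ be a tangent of $z$ at $\alpha_0$. Then:*

(i) *$S\zeta(u)=-(Bu,\langle\lambda_0,Gu\rangle)$ for all $u$;*

(ii) *$P\zeta=\nabla\Phi$ for a function $\Phi:\mathbb R^\ell\to\mathbb R$ with Lipschitz gradient.*

**Proof:** Let $t_j$ be a sequence defining $\zeta$. The difference quotients $\eta_j$ of $\lambda$ and $q_j$ of $p$ converge to $\eta$ and to $q(u)=A\xi(u)+Gu$.

(i) The identity $F(z(\alpha),\alpha)=0$ gives

$$H\xi(u)+A^T\eta(u)+Bu=0. \tag{3.1}$$

The normal cone inequalities at $\alpha_0$ and at $\alpha$ give

$$0\ge\langle\lambda_0,p(\alpha)-p_0\rangle\ge\langle\lambda_0-\lambda(\alpha),p(\alpha)-p_0\rangle.$$

The last term is $O(\|\alpha-\alpha_0\|^2)$, so $\langle\lambda_0,q(u)\rangle=0$.

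(ii) Let $\gamma:[0,1]\to\mathbb R^\ell$ be a closed polygonal path, and put $\alpha_j=\alpha_0+t_j\gamma$ for large $j$. For fixed $\tau$, the function $\tau'\mapsto\langle\lambda(\alpha_j(\tau)),p(\alpha_j(\tau'))\rangle$ is maximal at $\tau'=\tau$. Hence $\langle\lambda\circ\alpha_j,(p\circ\alpha_j)'\rangle=0$ almost everywhere. Since the path is closed, $\langle\lambda_0,(p\circ\alpha_j)'\rangle$ has integral zero. Subtracting and dividing by $t_j^2$ gives

$$\int_0^1\langle\eta_j\circ\gamma,(q_j\circ\gamma)'\rangle\,d\tau=0.$$

The first factor converges uniformly. The second is bounded and converges weak-star in $L^\infty$. So the same identity holds for $\eta$ and $q$.

Along $\gamma$, (3.1) and the symmetry of $H$ give, almost everywhere,

$$\langle\eta,q'\rangle=-\langle H\xi+B\gamma,\xi'\rangle+\langle G^T\eta,\gamma'\rangle=-\big(\tfrac12\langle H\xi,\xi\rangle+\langle B\gamma,\xi\rangle\big)'+\langle P\zeta,\gamma'\rangle.$$

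The Lipschitz field $P\zeta$ therefore has zero circulation on every closed polygon, and is a gradient. ∎

**Lemma 3.3:** *If $S^T(a,s)+P^Te=0$, then every tangent $\zeta$ of $z$ at $\alpha_0$ satisfies*

$$\zeta(u+e)=\zeta(u)+(a,s\lambda_0)\quad\text{for all }u.$$

*In particular, if $\lambda_0\neq0$, then $S^T$ is injective.*

**Proof:** Let $t_j$ define $\zeta$. Put $\alpha_j=\alpha_0+t_ju$ and

$$x_j'=x(\alpha_j)+t_ja,\qquad\lambda_j'=(1+t_js)\lambda(\alpha_j),\qquad\alpha_j'=\alpha_j+t_je.$$

By (H.1) and the hypothesis,

$$\begin{aligned}v_j&:=F(x_j',\lambda_j',\alpha_j')=t_j(Ha+sA^T\lambda_0+Be)+o(t_j)=o(t_j),\\ w_j&:=p(\alpha_j)-g(x_j',\alpha_j')=-t_j(Aa+Ge)+o(t_j)=o(t_j).\end{aligned}$$

For large $j$ we have $\lambda_j'\in N(C,p(\alpha_j))$. So $(x_j',\lambda_j')$ is the solution in $Z$ of (2.1) at $(\alpha_j',v_j,w_j)$. By (H.2), $z(\alpha_j')=(x_j',\lambda_j')+o(t_j)$. Subtract $z(\alpha_0)$, divide by $t_j$ and pass to the limit to obtain the formula.

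For $e=0$ the formula says that $(a,s\lambda_0)=0$. Since tangents exist, the last assertion follows. ∎

**Lemma 3.4:** *If $\lambda$ vanishes near $\alpha_0$, then every tangent of $z$ at $\alpha_0$ is linear.*

**Proof:** Let $L$ be the subspace parallel to the affine hull of $C$. A tangent satisfies

$$\eta(u)=0,\qquad H\xi(u)=-Bu,\qquad A\xi(u)+Gu\in L.$$

It is therefore enough to show that $Ha=0$ and $Aa\in L$ imply $a=0$.

Choose $p'$ in the relative interior of $C$ with $(\alpha_0,0,p'-p_0)\in\Omega$. For small $t$ we have $p'+tAa\in C$. Thus $(x_0+ta,0)$ solves (2.1) at $\alpha_0$ with

$$v_t=F(x_0+ta,0,\alpha_0)=o(t),\qquad w_t=p'+tAa-g(x_0+ta,\alpha_0)=p'-p_0+o(t).$$

Comparing with $t=0$ by (H.2), we get $ta=o(t)$. ∎

**Lemma 3.5:** *Let $\Phi:\mathbb R^\ell\to\mathbb R$ have a Lipschitz gradient, and suppose that $\langle e,\nabla\Phi(u)\rangle-\kappa\|u\|$ is linear in $u$. If $\ell\ge2$ or $e=0$, then $\kappa=0$.*

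**Proof:** The case $e=0$ is clear. Otherwise normalize so that $\|e\|=1$, and choose a unit vector $b$ orthogonal to $e$. The function

$$\delta(\tau)=\Phi(\tau e+b)+\Phi(\tau e-b)-2\Phi(\tau e)$$

is bounded in absolute value by the Lipschitz constant of $\nabla\Phi$. For $\tau>0$, the linear terms cancel and

$$\delta'(\tau)=2\kappa\big(\sqrt{\tau^2+1}-\tau\big)=\frac{2\kappa}{\sqrt{\tau^2+1}+\tau}.$$

Its integral over $(0,\infty)$ diverges unless $\kappa=0$. ∎

Let $\nu_i(u)\in\mathbb R^d$ have $i$-th coordinate $\|u\|$ and all other coordinates zero. We call $\alpha_0$ a *conical point of type $i$* of $\varphi$ if some tangent of $\varphi$ at $\alpha_0$ is the sum of a linear mapping and $\kappa\nu_i$, with $\kappa\ne0$.

**Lemma 3.6:** *Let $\varphi:O\to\mathbb R^d$ be an output of a regular program on a nonempty open set $O$. If the conical points of each type $i=1,\dots,d$ are dense in $O$, then $m\ge\mu(\ell,d)$.*

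**Proof:** Let $\Gamma$ be the derivative of $\Theta$ in $z$ at $(z(\alpha_0),\alpha_0)$. Given a tangent $\psi$ of $\varphi$ at $\alpha_0$, we may pass to a subsequence and obtain a tangent $\zeta$ of $z$ such that

$$\psi-\Gamma\zeta\ \text{ is linear.} \tag{3.2}$$

By Lemma 3.4, $\lambda$ is thus not identically zero on $O$. Shrink $O$ so that $\lambda$ does not vanish there.

Suppose that $m<\mu(\ell,d)$. For $\alpha_0\in O$, consider the linear mapping

$$M_{\alpha_0}(a,s,e,c)=S^T(a,s)+P^Te-\Gamma^Tc\in\mathbb R^{k+m}.$$

Here $(a,s,c)\in\mathbb R^k\times\mathbb R\times\mathbb R^d$. The vector $e$ ranges over $\mathbb R^\ell$ if $\ell\ge2$, and is required to be $0$ if $\ell=1$. In both cases the domain has dimension $k+\mu(\ell,d)$, so the kernel is nontrivial.

Replace $O$ by the nonempty open subset on which the rank of $M_{\alpha_0}$ is largest. There the orthogonal projector on the kernel is continuous in $\alpha_0$. Two cases are possible.

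*Case 1: at some point of $O$, the kernel contains a vector with $c_i\ne0$ for some $i$.* By continuity this remains true nearby, hence at a conical point of type $i$. Let $\psi$ be the tangent that makes this point conical, and take $\zeta$ as in (3.2). The kernel equation gives

$$\langle c,\Gamma\zeta(u)\rangle=\langle(a,s),S\zeta(u)\rangle+\langle e,P\zeta(u)\rangle.$$

By Lemma 3.2, the first term on the right is linear in $u$ and the second equals $\langle e,\nabla\Phi(u)\rangle$. The left side is $\kappa c_i\|u\|$ plus a linear function. This contradicts Lemma 3.5.

*Case 2: at every point of $O$, all kernel vectors have $c=0$.* At a conical point, take $\psi$ and $\zeta$ as before, and a nonzero kernel vector $(a,s,e,0)$. By Lemma 3.3, $e\neq0$ and $\zeta(u+e)-\zeta(u)$ is constant. Taking $u=0$ and $u=-e$ gives $\zeta(e)+\zeta(-e)=0$, and so $\psi(e)+\psi(-e)=0$. But this sum equals $2\kappa\nu_i(e)\ne0$. ∎

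**Proof of Theorem 2.1:** (i) If $\ell\ge2$, apply Lemma 3.1 with $\rho=\ell$, $W=0$ and $h=\varphi$. If $\ell=1$, take for $W$ a primitive of $\varphi_1$, and $h=(\varphi_2,\dots,\varphi_d)$.

(ii) At $\beta^{ij}$, every summand of every component of $\varphi$ is differentiable, except for $2^{-j}\|\alpha-\beta^{ij}\|$ in $\varphi_i$. The Lipschitz constants of the summands are summable, so we may pass to the limit term by term in the difference quotients. The tangent is $2^{-j}\nu_i$ plus a linear mapping. Lemma 3.6 applies.

(iii) We use a standard category argument. Fix $\beta$ in the interior of $\mathbb B$, an index $i$ and an integer $J\geq 1$. Let $\mathcal O(\beta,i,J)$ be the set of $\varphi\in\mathcal L_d$ for which there is $t\in(0,1/J)$ such that the ball with center $\beta$ and radius $Jt$ lies in $\mathbb B$, and

$$\max_{\|u\|\le J}\Big\|\frac{\varphi(\beta+tu)-\varphi(\beta)}t-\nu_i(u)\Big\|<\frac1J.$$

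This set is open. To see that it is dense, take $\varphi\in\mathcal L_d$ and a small $\delta>0$. Let $\pi_\delta$ be the projection on the ball with center $0$ and radius $2\delta$. The mapping $\theta(\alpha)=\alpha-\pi_\delta(\alpha-\beta)$ is 1-Lipschitz and sends $\mathbb B$ into itself. It moves points by at most $2\delta$, and equals $\beta$ when $\|\alpha-\beta\|\le2\delta$. Add to the $i$-th component of $\varphi\circ\theta$ the function

$$\min\big\{\|\alpha-\beta\|,\ \max(0,\,2\delta-\|\alpha-\beta\|)\big\}.$$

The resulting mapping is 1-Lipschitz, as one sees by cutting segments at the sphere $\|\alpha-\beta\|=2\delta$. It lies within $3\delta$ of $\varphi$. Near $\beta$ it equals $\varphi(\beta)+\nu_i(\alpha-\beta)$, so it belongs to $\mathcal O(\beta,i,J)$.

Intersect these sets over all $i$, all $J$ and a countable dense set of $\beta$. The intersection is residual. Its members have dense conical points of each type, so Lemma 3.6 applies. ∎

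**Remark 3.7:** For $\ell\ge2$, the need for the last constraint cannot be detected by uniform approximation. If $\varphi_1$ has a Lipschitz gradient, then so does $W(\alpha)=\int_0^{\alpha_1}\varphi_1(t,\alpha_2,\dots,\alpha_\ell)\,dt$ on bounded sets. After a cutoff, Lemma 3.1 with $h=(\varphi_2,\dots,\varphi_d)$ gives $\varphi$ on $\mathbb B$ with only $\ell+d$ constraints. Elementary programs with $\ell+d$ constraints thus give a dense, but meagre, subset of $\mathcal L_d$.

**Proof of Theorem 2.2:** (i)→(ii). By (3.2), it suffices to put a tangent $\zeta$ of $z$ in the form (2.2). By Lemma 3.3, $S$ is onto, so $E=\ker S$ has dimension $m-1$. By Lemma 3.2 (i), there is a linear mapping $\Lambda$ such that $\zeta-\Lambda$ takes its values in $E$.

Let $Y=P(E)$ and $\rho=\dim Y$. Identify $Y$ isometrically with $\mathbb R^\rho$, and let $Q$ be the orthogonal projection of $\mathbb R^\ell$ on $Y$. If $e\in Y^\perp$, then $P^Te\in E^\perp$, which is the range of $S^T$. Thus $S^T(a,s)+P^Te=0$ for a unique pair $(a,s)$, and this pair is linear in $e$. Lemma 3.3, applied at $Qu$ with $e=u-Qu$, shows that $\zeta(u)-\zeta(Qu)$ is linear in $u$.

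Choose a linear mapping $R:Y\to E$ such that $PR$ is the identity of $Y$. For $y\in Y$, write

$$\zeta(y)-\Lambda y=RP\big(\zeta(y)-\Lambda y\big)+h(y).$$

Then $h$ is Lipschitz, $h(0)=0$, and $h$ takes its values in $E\cap\ker P$, which has dimension $m-1-\rho$. Let $W$ be the restriction to $Y$ of the function $\Phi$ of Lemma 3.2. Since $P(\zeta(y)-\Lambda y)\in Y$,

$$P\big(\zeta(y)-\Lambda y\big)=Q\nabla\Phi(y)-QP\Lambda y=\nabla W(y)-QP\Lambda y.$$

Taking $y=Qu$ and collecting the linear terms gives (2.2).

(ii)→(i). If $\rho=0$, then $\psi$ is linear. Take $\Theta(z,\alpha)=\psi(\alpha)$, $\alpha_0=0$, and any elementary program in which $C$ is a single nonzero point.

Suppose that $\rho\ge1$, and normalize $W(0)=0$. Choose $t_j\downarrow0$ so fast that the annuli $t_j/(2j)\le\|y\|\le2jt_j$ in $\mathbb R^\rho$ are disjoint and shrink to $0$. Take smooth functions $\chi_j$, supported in these annuli and equal to $1$ for $t_j/j\le\|y\|\le jt_j$. They can be chosen so that their derivatives of order $i=0,1,2$ are $O(\|y\|^{-i})$, uniformly in $j$. Put

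$$\widetilde W(y)=\sum_j\chi_j(y)\,t_j^2\,W(y/t_j),\qquad\widetilde h(y)=\sum_j\chi_j(y)\,t_j\,h(y/t_j).$$

For some constant $K$ we have $|W(y)|\le K\|y\|^2$ and $\|\nabla W(y)\|+\|h(y)\|\le K\|y\|$ for all $y$. By the product rule, $\nabla\widetilde W$ and $\widetilde h$ are locally Lipschitz away from $0$, with a uniform constant. They are also $O(\|y\|)$, and $\widetilde W=O(\|y\|^2)$. So they are Lipschitz on $\mathbb R^\rho$ and vanish at $0$.

For $1/j<\|y\|<j$ we have $t_j^{-1}(\nabla\widetilde W,\widetilde h)(t_jy)=(\nabla W,h)(y)$. Hence $(\nabla W,h)$ is a tangent of $(\nabla\widetilde W,\widetilde h)$ at $0$.

Apply Lemma 3.1 to $\widetilde W$ and $\widetilde h$ on the unit ball, and substitute $Q\alpha$ for the parameter. This gives an elementary program with $m$ constraints and $\lambda(0)\ne0$. Its output $\Lambda_0\alpha+\Lambda_1x'(\alpha)+\Lambda_2x''(\alpha)$ has tangent $\psi$ at $0$. ∎

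**Remark 3.8:** The condition on the multiplier in Theorem 2.2 cannot be dropped. The projection of $(2\alpha,0)$ on the cone $\{(y,t):\|y\|\le t\}\subset\mathbb R^{\ell+1}$ is $(\alpha,\|\alpha\|)$. Yet for $\ell\ge2$, the norm is not of the form (2.2) with $\rho+n=\ell$. Indeed, the norm is not linear on any line through $0$, so $Q$ would have to be injective. Then $\rho=\ell$ and $n=0$, and Lemma 3.5 applies to $W\circ Q$.

**Proof of Theorem 2.3:** Start from the program of Theorem 2.1 (i), on a ball around the given point. Add a variable $\tau>0$, and set

$$\widehat f=f+\tfrac12(\tau-1)^2,\qquad\widehat g=(\tau g,\tau),\qquad\widehat C=\{(tq,t):t\ge0,\ q\in C\}.$$

The convex cone $\widehat C$ is closed because $C$ is compact. The point $(x(\alpha),1)$, with multiplier $(\lambda(\alpha),-\langle\lambda(\alpha),p(\alpha)\rangle)$, solves the new system (1.2). The derivative of $\widehat g$ in $(x,\tau)$ is invertible, which gives (A.2).

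At this point, in a direction $(\xi,\vartheta)$, the derivative of $\widehat f$ is $-\langle\lambda,A\xi\rangle$. The Hessian form of the Lagrangian is $\|A\xi\|^2+\vartheta^2+2\vartheta\langle\lambda,A\xi\rangle$. So (A.3) holds, and the first assertion is proved.

For the second, let $C$ be a cone and suppose that $\varphi$ is an output on $O$. We follow the proof of Lemma 3.6, and may assume that $\lambda$ does not vanish on $O$.

We first show that $p$ is not identically zero on $O$. If it were, every tangent $(\xi,\eta)$ of $z$ at a point $\alpha_0\in O$ would satisfy (3.1), $A\xi(u)=-Gu$, and $\eta(u)\in L$, where $L$ is now the span of the polar cone $C^\circ=N(C,0)$. Suppose that $a\in\mathbb R^k$ and $b\in L$ satisfy $Ha+A^Tb=0$ and $Aa=0$. Take $\lambda'$ in the relative interior of $C^\circ$, close to $\lambda_0$. For small $t$, the pair $(x_0+ta,\lambda'+tb)$ solves (2.1) at $\alpha_0$ with

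$$v=F(x_0+ta,\lambda'+tb,\alpha_0),\qquad w=-g(x_0+ta,\alpha_0).$$

Let $K$ be the Lipschitz constant in (H.2). Comparing with $t=0$ and letting $t\to0$ gives

$$\|(a,b)\|\le K\|DF(x_0,\lambda',\alpha_0)a+A^Tb\|.$$

Letting $\lambda'\to\lambda_0$, we find $(a,b)=0$. All tangents would therefore be linear, which is false at conical points. So we may shrink $O$ until $p$ does not vanish on it.

Since $C$ is a cone, $\langle\lambda(\alpha),p(\alpha)\rangle=0$. Together with $\langle\lambda_0,q(u)\rangle=0$, this gives $\langle p_0,\eta(u)\rangle=0$ for every tangent. Replace $S$ by

$$\widehat S(\xi,\eta)=\big(S(\xi,\eta),\langle p_0,\eta\rangle\big),\qquad \widehat S^T(a,s,\sigma)=(Ha+sA^T\lambda_0,\ Aa+\sigma p_0).$$

Then $\widehat S\zeta$ is still linear.

The formula of Lemma 3.3 also holds when $\widehat S^T(a,s,\sigma)+P^Te=0$. In its proof, take $w_j=(1-t_j\sigma)p(\alpha_j)-g(x_j',\alpha_j')$, which is $o(t_j)$, and use $N(C,tp)=N(C,p)$ for $t>0$. For $e=0$ we obtain $a=0$ and $s=0$, and then $\sigma p_0=0$. So $\widehat S^T$ is injective.

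With $\widehat S$ in place of $S$, the domain of $M_{\alpha_0}$ has dimension $k+\mu(\ell,d)+1$. If $m\le\mu(\ell,d)$, its kernel is nontrivial, and the two cases of Lemma 3.6 give the same contradictions. ∎

**Proof of Corollary 2.4:** Such a program is regular, and (A.2) gives $m\le k<\mu(\ell,k)$. Apply Theorem 2.1 (iii) with $d=k$. ∎
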